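# A lower bound for the cutoff in the sieve bootstrap with variable length Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sieve bootstrap with variable length Markov chains [VLMC] of Bühlmann (2002) is justified for pruning cutoffs of order $\log n$, but it is run with cutoffs that do not depend on the sample size $n$. We show that the theory cannot be extended to such cutoffs. We take the algorithm as defined there: the depth is unrestricted, and every context, internal nodes included, is estimated from all of its occurrences. The data are i.i.d. Bernoulli($p$).

For cutoffs in any bounded interval $[1,\bar K]$ and every sufficiently small fixed $p$, the frequency of ones in the fitted chain is at least $(1+\delta)p$ with probability tending to one, where $\delta>0$ is a small absolute constant. The bootstrap is then inconsistent for the sample mean or for its square. If the cutoff tends to infinity, however slowly, the finite-dimensional marginals of the fitted chain are consistent for every fixed $p$.

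Finally, if $p=n^{-\gamma}$ with $2/3<\gamma<1$, and the cutoff lies between $1$ and $C\log n$ with $C<2\gamma-1$, the bootstrap variance of the mean is asymptotically twice the true variance.

**Key Words.** Binary sequence, context algorithm, inconsistency, pruning, rare events, variance estimation.

**Heading:** Cutoffs for the VLMC-sieve bootstrap

## 1 Introduction

A model-based bootstrap relies on the stationary law of the fitted model being close to the law of the data. A full Markov chain fitted by relative frequencies reproduces the empirical letter frequencies, up to edge effects, even if its order is far too high. A pruned context tree satisfies no such identity. We study what this means for the VLMC-sieve bootstrap of Bühlmann (2002), which simulates from a tree selected by the context algorithm.

The algorithm has one tuning parameter, the cutoff $K$. For binary data, Bühlmann's theorems assume $K\sim C\log n$ with $C>8$. His simulations use the 95%, 97% and 99% quantiles of $\chi^2_1/2$, which are $1.92$, $2.35$ and $3.32$, and the first of these is his default. Such cutoffs retain spurious nodes, but one might expect the resulting errors to average out. Our findings for independent tosses of a coin are:

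(i) a cutoff in a bounded interval $[1,\bar K]$ gives the *wrong marginal distribution* in the limit, and an inconsistent bootstrap, for every sufficiently biased fixed coin;

(ii) this is *sharp* for the marginals, which are consistent for every fixed coin as soon as $K\to\infty$;

(iii) for every $C<1$ there is a rare event regime, with $p\to0$ and $np\to\infty$, in which all cutoffs in $[1,C\log n]$ *double* the variance of the mean.

Earlier results on the fitted law go through recovery of the tree and use logarithmic cutoffs, see Bühlmann and Wyner (1999) and Ferrari and Wyner (2003). The overestimation bound of Garivier and Leonardi (2011) for trees of unrestricted depth also needs a threshold of at least this order. Van Handel (2011) reaches penalties of order $\log\log n$ for the order of a full Markov chain, and Collet, Duarte and Galves (2005) treat a bootstrap based on full chains of growing order.

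The closest negative results that we know are of a different kind. Csiszár and Shields (2000) show that a Bayesian order estimator fails for a uniform i.i.d. source, which concerns the selected model and not its law. Kreiss, Paparoditis and Politis (2011) describe failures of the autoregressive sieve bootstrap that are caused by misspecification. In our examples every candidate tree contains the true law.

**Example 1.1.** Suppose that ones are so rare that the gaps between them are all distinct, and that the bootstrap series has just produced a one followed by $t$ zeros. If the data contain a gap of length $t+1$, the node $10^t$ shows a one among few occurrences. It is declared significant and retained. These nodes alone reproduce the empirical law of the gaps.

For all other $t$, the node $10^t$ is pruned. The algorithm falls back on a node consisting of zeros, whose estimate is close to $p$. The two mechanisms add up, and ones are generated at rate $2p$.

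This example leads quickly to (iii). Statement (i) is harder. For fixed $p$ the fitted tree keeps growing with $n$, and the bootstrap series selects its own contexts, which need not be typical for the coin. It might be trapped, or stay where the double counting is absent. Most of the proof serves to exclude these possibilities.

## 2 The VLMC-sieve bootstrap with a given cutoff

Let $X_1,\ldots,X_n$ be i.i.d. with $\mathbb P[X_t=1]=p$ and $\mathbb P[X_t=0]=q=1-p$. Write $P(w)$ for the probability of a word $w$. Words are written in chronological order, so that a context is a suffix of the past. A *past* is a left-infinite binary sequence, and $w^-$ is $w$ without its oldest letter.

### 2.1 The context algorithm

Let $N(w)$ count the occurrences of $w$ in the sample, with $N(\emptyset)=n$. Put $N(w\cdot)=N(w0)+N(w1)$ and

$$\hat P(a|w)=\frac{N(wa)}{N(w\cdot)},\qquad \Delta_w=\sum_{a=0}^1N(wa)\log\frac{\hat P(a|w)}{\hat P(a|w^-)}. \tag{2.1}$$

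[The denominator omits an occurrence at the very end of the sample, so that the probabilities sum to one.]

The version of Rissanen's (1983) algorithm in Bühlmann (2002, Sec. 2.2) starts from all words seen at least twice and repeatedly removes leaves with $\Delta_w<K$. Call a nonempty word *significant* if $N(w\cdot)\ge2$ and $\Delta_w\ge K$. The final tree then consists of the empty word and all suffixes of significant words.

The context $\hat c(x)$ of a past $x$ is its longest suffix in the tree, and the next letter is drawn from $\hat P(\cdot|\hat c(x))$. As in Step 4 and formula (B.3) of that paper, (2.1) is also used when $\hat c(x)$ is an internal node.

### 2.2 The bootstrap

Let $\hat P_n$ be any stationary law of the fitted chain, and let $(X_t^*)\sim\hat P_n$. Put $\theta^*=\hat P_n(1)$. For $k=1,2$, the error of the bootstrap for the statistic $\overline X_n^{\,k}$ is

$$d_{n,k}=\sup_{x\in\mathbb R}\Big|\mathbb P^*\big[\sqrt n\{(\overline X_n^*)^k-(\theta^*)^k\}\le x\big]-\mathbb P\big[\sqrt n(\overline X_n^{\,k}-p^k)\le x\big]\Big|.$$

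With the logarithmic cutoff, both errors tend to zero in probability by Theorem 3.1 and Remark B.2 of Bühlmann (2002).

## 3 Theoretical properties

All statements below hold simultaneously for all choices of the stationary law $\hat P_n$. The proofs are in Appendix A.4.

**Theorem 3.1** *There is an absolute constant $\delta>0$ with the following property. For every $\bar K\ge1$ there is $p_0>0$ such that, for every fixed $p\in(0,p_0)$,*

$$\mathbb P\big[\theta^*\ge(1+\delta)p\ \text{ for all }K\in[1,\bar K]\big]\to1\quad(n\to\infty).$$

**Corollary 3.1** *There is an absolute constant $c>0$ such that, in the setting of Theorem 3.1,*

$$\mathbb P\big[\max(d_{n,1},d_{n,2})\ge c\ \text{ for all }K\in[1,\bar K]\big]\to1 .$$

Because of the uniformity in $K$, choosing the cutoff from a fixed finite grid in $[1,\infty)$ does not help, whether by AIC or by any other rule. The next result shows that boundedness of the cutoff is the cause of the bias.

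**Theorem 3.2** *Let $p\in(0,1)$, $k\in\mathbb N$ and $\varepsilon_0>0$ be fixed. There is $K_0<\infty$ such that*

$$\mathbb P\Big[\sum_{w\in\{0,1\}^k}|\hat P_n(w)-P(w)|\le\varepsilon_0\ \text{ for all }K\ge K_0\Big]\to1 .$$

Thus, for deterministic cutoffs $K_n\ge1$, *the fitted marginals are consistent for every coin if and only if $K_n\to\infty$.* The proof does not use recovery of the tree.

For rare events the cutoff must be much larger.

**Theorem 3.3** *Let $p=n^{-\gamma}$ with $2/3<\gamma<1$, and let $0<C<2\gamma-1$. Then, in probability and uniformly in $K\in[1,C\log n]$,*

$$\frac{\theta^*}{p}\to2,\qquad\frac{\mathrm{Var}^*(\overline X_n^*)}{\mathrm{Var}(\overline X_n)}\to2 .$$

The sample here contains about $n^{1-\gamma}$ ones, and the variance ratio of the ordinary i.i.d. bootstrap tends to one. Every $C<1$ is covered by taking $\gamma$ close to one.

## 4 Conclusions

The consistency theorem for the VLMC-sieve bootstrap does not extend to the usual fixed $\chi^2$ cutoffs, even for independent data. Among cutoffs $K_n\geq1$, divergence is exactly what is needed for correct marginals under all fixed coins. Protection against all the rare event regimes of Theorem 3.3 needs a cutoff of at least $(1-o(1))\log n$.

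The results have three limitations. First, our constants $\delta$ and $p_0$ are very small. Theorem 3.3 suggests a factor close to two for small fixed $p$, but we have not proved this. Second, Theorem 3.2 concerns marginals, and we do not claim consistency of the bootstrap distribution for slowly growing cutoffs. Third, one may estimate an internal context from only those occurrences that do not belong to a retained child. This removes the double counting of Example 1.1. Our lower bounds do not cover that variant, or implementations with a fixed maximal depth.

## A Appendix: Theory

We first show that the fitted chain spends most of its time at pasts whose counts are close to their means. At such pasts the pruning can be analyzed directly. The number of ones is then compared with a simple counting chain. The general tools are standard: a Peierls-type union bound over paths, a cluster expansion, and maximal inequalities.

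### A.1 Regular pasts

Except in the proof of Theorem 3.3, $p\le1/2$ is fixed and $n$ is large in terms of all other constants. Put $L=\log(1/p)$ and $H=\lceil5\log(n)/p\rceil$. The *weight* of a word is $\|w\|=-\log P(w)$. Each letter has weight in $[p,L]$.

**Lemma A.1** *With probability tending to one:*

*(a) $|N(w)-nP(w)|\le(\log n)^{-1/4}\max\{nP(w),\log^3n\}$ for all $w$;*

*(b) no word of length $H$ occurs twice;*

*(c) no word of length at least $\sqrt{\log n}$ occurs twice within the last $3H$ letters.*

Proof: Two given positions carry the same word of length $h$ with probability at most $q^h$, even if the copies overlap. This gives (b) and (c).

For $|w|\le H$, split $N(w)$ into $H$ binomial variables according to the position modulo $H$. Bernstein's inequality bounds the failure probability in (a) by $2H\exp(-c\log^{3/2}n)$, and there are at most $2^{H+1}$ such words. For longer words, (a) follows from (b). □

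Fix $\eta\in(0,1/21]$ and $m\in\mathbb N$. A *test* is a pair $(U,\lambda)$. Here $0<|\lambda|\le L$, and $U$ is a nonempty set of words of length at most $m$, none of which is a prefix of another. Its score at $w$ is

$$\Xi_{U,\lambda}(w)=\lambda\sum_{u\in U}N(wu)-(1+\eta\,\mathrm{sign}\lambda)(e^\lambda-1)\sum_{u\in U}nP(wu).$$

Fix a finite family of tests, numbers $\omega_{U,\lambda}$ with $\sum e^{-\omega_{U,\lambda}}\le1$, and constants

$$0<\varepsilon<1,\qquad g=m+\Big\lceil\frac1p\log\frac8{\eta p}\Big\rceil,\qquad B\ge\frac3\varepsilon+\log\frac{17}{\varepsilon p^3}. \tag{A.1}$$

A past is *regular* if, for every test in the family and every suffix $w$ with $nP(w)\ge p$,

$$\Xi_{U,\lambda}(w)\le\omega_{U,\lambda}+B+\log(nP(w)). \tag{A.2}$$

The *core* of a past is its shortest suffix of weight at least $\frac12\log n$. A period $r$ of the core is *light* if $r$ consecutive letters of the core weigh at most $\frac1{10}\log n$. The past is *periodic* if its core has a light period. None of these notions depends on $K$.

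**Lemma A.2** *Let $J=\lceil\varepsilon\log n\rceil$. With probability tending to one, the following holds for every nonperiodic past $x$ and every word $y$ with $\|y\|\le\frac1{20}\log n$: fewer than $2gJ$ of the pasts $xy_1\cdots y_t$, $0\le t\le|y|$, are irregular.*

Proof: *Step 1: reduction.* Only the shortest suffix of $x$ with probability below $p/n$ matters. There are at most $n/p^2$ such suffixes and at most $Hn^{1/20}$ words $y$, hence at most $n^2$ cases.

A failure produces times $t_1<\cdots<t_J$, at least $g$ apart, at which (A.2) is violated by words $w_j$ and tests $(U_j,\lambda_j)$ with all $\lambda_j$ of the same sign. By Lemma A.1(a), scores are negative when $nP(w)>\log^4n$. We may therefore assume $nP(w_j)\le\log^4n$. Then $w_j$ ends with the core of $x$ followed by $y_1\cdots y_{t_j}$, and $|w_j|+m\le H$. We claim that, for every fixed choice of these objects,

$$\mathbb E\exp\Big(\sum_{j=1}^J\Xi_{U_j,\lambda_j}(w_j)\Big)\le1. \tag{A.3}$$

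*Step 2: overlaps.* Extend the sample to a two-sided i.i.d. sequence. Let $I_{ij}$ indicate that $w_j$ ends at position $i+t_j$ and is followed by a word in $U_j$. It depends only on the positions in $(i-H,i+H]$. Order the pairs $(i,j)$ lexicographically. Condition on the letters up to position $i+t_j+m$, and suppose that $I_{ij}=1$.

For $j'>j$, the conditional probability of $I_{ij'}=1$ is at most $q^{(j'-j)g-m}$. These bounds sum to at most $\eta p/4$.

If $i'>i$ and $I_{i'j'}=1$, copies of the core end at both $i$ and $i'$. Since $x$ is nonperiodic, the part of the second copy after position $i$ weighs more than $\frac1{10}\log n$. The letters in $(i,i+t_j+m]$ weigh at most $\frac1{20}\log n+mL$. Hence $i'>i+t_j+m$, and the conditional probability is at most $p^{-m}n^{-1/20}$.

So the positions $i+t_j$ increase along any set of pairs that can occur together. Moreover, the conditional expected number of later pairs that occur with $i'\le i+H^2$ is at most $\eta p/2$.

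*Step 3: proof of (A.3).* Put $f_{ij}=(e^{\lambda_j}-1)I_{ij}$ for $1\le i+t_j\le n$.

Suppose first that the $\lambda_j$ are positive, so that $0\le f_{ij}\le I_{ij}/p$. Expand $\prod(1+f_{ij})$, and split each set of pairs into maximal chains in which successive values of $i$ differ by at most $2H$. Different chains are independent. By Step 2,

$$\mathbb E\prod(1+f_{ij})\le\exp\Big(\sum_{\text{chains}}\mathbb E\prod_{\text{chain}}f_{ij}\Big)\le\exp\Big(\sum_{k\ge0}(\eta/2)^k\sum\mathbb Ef_{ij}\Big)\le\exp\Big((1+\eta)\sum\mathbb Ef_{ij}\Big).$$

If the $\lambda_j$ are negative, cut the sample into blocks of length $H^2$. Keep only those $i$ for which $(i-H,i+H]$ lies within a complete block, which discards a fraction $o(1)$. Within a block use

$$\prod(1-|f|)\le1-\sum|f|+\sum_{\text{pairs}}|ff'|.$$

By Step 2, the last sum has mean at most $(\eta/2)\sum\mathbb E|f|$. Independence of the blocks gives (A.3).

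*Step 4: union bound.* By (A.3), the given violations have probability at most $\prod_je^{-\omega_{U_j,\lambda_j}-B}/(nP(w_j))$. The sum of $1/(nP(w))$ over the admissible suffixes of one past is at most $p^{-2}$. The total failure probability, on the event of Lemma A.1, is thus at most

$$n^2\binom HJ(e^{-B}p^{-2})^J\le n^2e^{-3J/\varepsilon}\le1/n.\qquad\Box$$

From now on we work on the events of Lemmas A.1 and A.2. Cover the nonperiodic times of a bootstrap path greedily by segments as in Lemma A.2. Successive starting points are separated by weight more than $\frac1{20}\log n$. Stationarity gives

$$\hat P_n[\text{the past is irregular and nonperiodic}]\le41\,g\,\varepsilon\,\mathbb E^*\|X_0^*\|. \tag{A.4}$$

The next lemma excludes trapping in periodic pasts.

**Lemma A.3** *Let $\kappa>0$ and let $D\le1/p$ be a positive integer with $\varepsilon\le D/(2000gL)$. Suppose that from every regular past the fitted chain continues with $0^D$ with probability at most $1-\kappa$. Then the $\hat P_n$-probability that the core has a light period with frequency of ones at most $1/(2D)$ is $o(1)$, uniformly over such cutoffs. For $D=1$, the same holds with the two letters exchanged.*

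Proof: *Step 1: leaving a periodic stretch.* Fix any past and a continuation $y_1y_2\cdots$ of period $r\le H$. We show that the chain follows it for $3H$ steps with probability at most $1-\log^{-4}n$.

Let $w_t$ be the context after $y_1\cdots y_t$. By Lemma A.1(b), $|w_t|<H$, so $t-|w_t|$ attains its minimum over $t\ge0$ at some $t_0<H$. For $t\ge t_0$, the word $w_t$ is a suffix of $w_{t_0}y_{t_0+1}\cdots y_t$.

Some occurrence of $w_{t_0}$ in the sample is followed by $2H$ further letters. Otherwise $|w_{t_0}|<\sqrt{\log n}$ by (c), and then (a) gives more than $3H$ occurrences, a contradiction. By (b), these $2H$ letters do not have period $r$. Their first disagreement with $y_{t_0+1}y_{t_0+2}\cdots$ yields $t<3H$ and $a\ne y_{t+1}$ with $N(w_ta)\ge1$. By (a), either $N(w_t\cdot)\le2\log^3(n)/p$ or $\hat P(a|w_t)\ge p/2$. In both cases $\hat P(a|w_t)\ge\log^{-4}n$.

*Step 2: entering a periodic stretch.* Suppose the event in the lemma occurs at time $0$ with period $r$. Let $X_s^*\cdots X_0^*$ be the maximal stretch with this period that ends at $0$. It is almost surely finite by Step 1, and it weighs at least $\frac12\log n$.

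If $\frac15\log n\le\|X_s^*\cdots X_t^*\|<\frac12\log n$, the past at $t$ is nonperiodic. Indeed, its core extends to the left of $s$. If that core had a light period $r'$, the word $X_s^*\cdots X_t^*$ would have periods $r$ and $r'$ and length at least $r+r'$. By the theorem of Fine and Wilf (1965) it would have period $\gcd(r,r')$. So would the whole core, contradicting maximality.

Within this range of times, choose a whole number of consecutive periods of total weight between $\frac1{10}\log n$ and $\frac15\log n$. Their weight per letter is at most $L/(2D)+2p\le4L/D$, so they contain at least $D\log(n)/(40L)$ times. At least half of these times are followed by $0^D$. By Lemma A.2, at most $10gJ\le D\log(n)/(160L)$ of them are irregular. Hence the stretch contains at least $\log(n)/(160L)$ disjoint blocks $0^D$ that start from regular pasts.

These blocks are determined by $r$ and the path up to time $s+r-1$. The conditional probability of producing them all is at most $n^{-c}$, with $c=c(\kappa,p)>0$. They end before time $s+H$, after which we apply Step 1. Summing over $r\le H$ and $s\le0$ gives the bound $O(n^{-c}H^2\log^4n)$.

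For $D=1$ the weight per letter is at most $L$ in any case, so the letters may be exchanged. □

### A.2 Pruning at a regular past

Call a word $z$ *barren* if $N(z1)=0$. If $z$ is barren, $N(z\cdot)\ge1$ and $z^-$ is not barren, then

$$\Delta_z=N(z\cdot)\log\Big(1+\frac{N(z^-1)}{N(z^-0)}\Big)<\frac{N(z\cdot)N(z^-1)}{N(z^-0)}\le N(z^-1). \tag{A.5}$$

If $z^-$ is barren too, then $\Delta_z=0$. So a context can be barren only if it is the shortest barren suffix of the past and is itself significant. For $K\ge1$, (A.5) gives

$$\text{if some suffix } z \text{ of } x \text{ has } N(z1)=1,\text{ then }\hat c(x)\text{ is not barren.} \tag{A.6}$$

Since $(M-1)\log(1-1/M)\ge-1$, we also have

$$N(z1)=1\ \Longrightarrow\ \Delta_z\ge-\log\{N(z\cdot)\hat P(1|z^-)\}-1. \tag{A.7}$$

We now fix the constants for Theorem 3.1. Let $p$ be small in terms of $\bar K$, and put

$$\eta=10^{-8},\quad\alpha=\eta^2e^{-\bar K},\quad b=(1-15\eta)\eta,\quad D=\lfloor\eta/p\rfloor,\quad T=\lfloor\sqrt L\rfloor,\quad m=TD .$$

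An *extension* is a word of length $sD$, $0\le s<T$, with at most $T$ ones. There are at most $e^{L^2}$ extensions. For each extension $h$ we use the following tests:

- $U=\{h0^t\}$ with $0\le t<D$, $\lambda=\pm\eta$ and $\omega=2L^2$;
- $U=\{h0^t1:t\in S\}$ with $\emptyset\ne S\subseteq\{0,\ldots,D-1\}$, $\lambda\in\{-\eta,1,\ldots,\lfloor L\rfloor\}$ and $\omega=2L^2+\log\binom D{|S|}$.

Take $\varepsilon=L^{-3}$ and $B=4L^3$. Then $\sum e^{-\omega}\le1$, (A.1) holds, $g\le2L/p$ and $\varepsilon\le D/(2000gL)$.

The *load* of a word is $\ell(w)=npP(w)$, roughly the expected number of ones that follow it.

**Lemma A.4** *There are $A\ge1$ and $\kappa\in(0,b]$, depending only on $\bar K$, such that the following holds for small $p$ and all $K\in[1,\bar K]$. Let $x$ be regular and let $h$ be an extension. From the past $xh$, the probability of a one within the next $D$ steps is at least*

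*(a) $\kappa$, in all cases;*

*(b) $b$, if no suffix of $xh$ has load in $(\alpha,A)$;*

*(c) $3b/2$, if no suffix of $xh$ has load in $(\alpha,L^5)$.*

Proof: Call $t\in\{0,\ldots,D-1\}$ an *age*, and put $\pi_t=\hat P(1|\hat c(xh0^t))$. The probability in question is at least $1-\exp(-\sum_t\pi_t)$.

For a suffix $w$ of $xh$, put $M_t(w)=N(w0^t\cdot)$ and $Y_t(w)=N(w0^t1)$. Note that $\sum_tY_t(w)\le M_0(w)$. If $\ell=\ell(w)\ge p^2$, then for all $t$ and $S$, and for $\lambda=1,\ldots,\lfloor L\rfloor$,

$$|M_t(w)-\ell/p|\le4\eta\ell/p+L^4, \tag{A.8}$$

$$\sum_{t\in S}Y_t(w)\ge(1-4\eta)\ell|S|-\eta^{-1}\log\binom D{|S|}-L^4, \tag{A.9}$$

$$\lambda\sum_{t\in S}Y_t(w)\le2e^\lambda\ell|S|+\log\binom D{|S|}+L^4. \tag{A.10}$$

For $w=w'h$ these follow from (A.2) at $w'$, since $1-\eta\le q^t\le1$ and $\log(nP(w'))\le\eta^2\ell+L^2$. For shorter $w$ they follow from Lemma A.1(a).

*Step 1: small loads.* If $L^5p\le\ell(w)\le2\alpha$, then $Y_t(w)=1$ for at least $0.8\,\ell(w)D$ ages.

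To see this, let $S=\{t:Y_t(w)\ge2\}$ and $Q=\sum_SY_t(w)$, so that $2|S|\le Q\le M_0(w)\le D$. Suppose $Q\ge\ell D/10$, and take $\lambda=\lfloor\log(1/\ell)\rfloor\ge10$. Then

$$\log\binom D{|S|}\le\frac Q2\log\frac{2eD}Q\le(\lambda+5)\frac Q2 .$$

Now (A.10) gives $(\lambda-7)Q/2\le L^4$, which is false because $\ell D\ge\eta L^5/2$. Thus $Q<\ell D/10$. By (A.9) for the set of all ages, $\sum_tY_t(w)\ge0.9\,\ell D$, and the claim follows.

*Step 2: large loads.* Call an age $t$ *sound* if $Y_t(w)/M_t(w)\ge(1-11\eta)p$ for all suffixes $w$ of $xh$ with $\ell(w)\ge A$. At most $4D/(\eta^3A)$ ages are unsound.

To see this, group the suffixes by the intervals $[A(1+\eta)^k,A(1+\eta)^{k+1})$ containing their loads. Let $w_k$ be the longest suffix in a nonempty group. By (A.9), $Y_t(w_k)<(1-5\eta)\ell(w_k)$ for at most $2D/(\eta^2\ell(w_k))$ ages. Sum over $k$. All other ages are sound by (A.8), because $Y_t(w)\ge Y_t(w_k)$ within a group.

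Contexts $0^{t'}$ with $t'\le t$ have $\hat P(1|0^{t'})\sim p$ by Lemma A.1(a). Hence, at a sound age, a context that is not barren gives $\pi_t\ge p/(2A)$. [For loads below $A$, use $M_t(w)\le2A/p$.]

*Step 3: locating the context.* Let $v$ be the shortest suffix of $xh$ with $\ell(v)\le\alpha$, and put $\ell^-=\ell(v^-)>\alpha$. If $\ell^->2\alpha$, the oldest letter of $v$ is a one, and $\ell(v)=p\ell^-$. The hypotheses of (b) and (c) say that $\ell^-\ge A$ and $\ell^-\ge L^5$, respectively.

*Case I: $\ell^-\le2\alpha$.* By Step 1 for $v^-$ and (A.6), the context is not barren for at least $0.8\alpha D$ ages.

*Case II: $2\alpha<\ell^-<L^5$.* By (A.8) and (A.10),

$$M_t(v)\le2L^5,\qquad M_t(v^-)\ge\alpha/p,\qquad Y_t(v^-)\le6L^5 .$$

Whenever $Y_t(v)=0<Y_t(v^-)$, (A.5) shows that $v0^t$ is not significant. The context is then a suffix of $v^-0^t$ and is not barren. At most $2L^5$ ages have $Y_t(v)>0$.

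Let $\phi$ be the fraction of ages with $Y_t(v^-)>0$. Comparing (A.9) for all ages with (A.10) for these ages gives

$$\tfrac12\le6\phi+\phi\log(e/\phi)/(2\alpha).$$

So $\phi$ is bounded below in terms of $\alpha$.

In Cases I and II, therefore, at least $c_0D$ ages have a context that is not barren, where $c_0=c_0(\alpha)\in(0,1)$. Choose $A$ with $4/(\eta^3A)\le\min(\eta,c_0/2)$. Step 2 then gives (a) with $\kappa=c_0\eta/(10A)$. If $A\le\ell^-<L^5$, all sound ages with $Y_t(v)=0$ have $\pi_t\ge(1-11\eta)p$. This gives (b).

*Case III: $\ell^-\ge L^5$.* By (A.8) and (A.10), for all ages,

$$\hat P(1|v^-0^t)\le7p,\qquad2\le M_t(v)\le(1+5\eta)\ell(v)/p\le2\alpha/p\le\eta D .$$

At least $(1-2\eta)D$ ages are sound and have $Y_t(v)=0$. For these, $\Delta_{v0^t}<28\alpha<1$ by (A.5), so that $\pi_t\ge(1-11\eta)p$.

By Step 1, at least $0.8\,\ell(v)D$ ages have $Y_t(v)=1$. For these, $\Delta_{v0^t}\ge-\log(14\alpha)-1\ge\bar K$ by (A.7). The context then ends with $v0^t$ and is not barren by (A.6), so that $\pi_t\ge1/M_t(v)$. Altogether,

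$$\sum_t\pi_t\ge\Big((1-2\eta)(1-11\eta)+\frac{0.8}{1+5\eta}\Big)pD\ge1.7\eta .$$

This gives (c), and with it (a) and (b) in this case. □

### A.3 A comparison chain

We must show that the chain cannot cancel the gain in Lemma A.4(c) by lingering in the other cases. Consider a chain with $Z_0=0$ that moves from level $j$ to $j+1$ at time $s$ with probability $\rho(s,j)$, and otherwise stays at $j$. Coupling with common uniform variables shows that it is monotone in $\rho$ and in the starting level. The constants in this subsection are local to it.

**Lemma A.5** *Let $0<\kappa\le b\le1/2$, $\Gamma>0$ and $0<\varepsilon<1$, and let $R$ be large in terms of these constants. Suppose that $\rho\ge\kappa$, and that $\rho(s,j)\ge b$ for $s<R$ outside a set $\mathcal N$ of at most $\Gamma R$ pairs. Then $\mathbb E(bR-Z_R)^+\le2\varepsilon R$.*

Proof: We may take $\rho=\kappa$ on $\mathcal N$ and $\rho=b$ elsewhere, on all integer levels. Then $Z_R$ is dominated by a Binomial$(R,b)$ variable. So it suffices to refute $\mathbb EZ_R\le(b-\varepsilon)R$, which we now assume. The constants $r_0,c_1,c_2$ below do not depend on $R$, $r$ or $\mathcal N$.

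Let $r_0\le r\le\varepsilon R/10$, and put $d_s=br-(Z_{s+r}-Z_s)$ for $0\le s\le R-r$. Then $d_s\le r$ and $\sum_s\mathbb Ed_s\ge0.9\varepsilon rR$. Hence $\mathbb P[d_s\ge\varepsilon r/2]\ge\varepsilon/5$ for at least $\varepsilon R/5$ values of $s$. For at least $\varepsilon R/10$ of them, $\mathcal N$ has at most $\Gamma'r$ pairs with time in $[s,s+r)$, where $\Gamma'=10\Gamma/\varepsilon$. Fix such an $s$.

*Slow paths start in few places.* Suppose that $[s,s+r)\times[j,j+r]$ contains fewer than $\varepsilon r/4$ pairs of $\mathcal N$. Then $\mathbb P[d_s\ge\varepsilon r/2\mid Z_s=j]\le\varepsilon/10$ by Chebyshev's inequality. Among the remaining levels, at most $4\Gamma'/\varepsilon$ can be pairwise more than $r$ apart. So these levels are covered by boundedly many intervals of length $\varepsilon r/8$. One such interval $I$ satisfies

$$\mathbb P[Z_s\in I,\ d_s\ge\varepsilon r/2]\ge c_1>0 .$$

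*Fast paths can start anywhere.* Given $j$, run a walk with constant jump probability $b$ for $r$ steps from $(s,j-i)$, where $0\le i\le\varepsilon r/8$. Summed over $i$, its expected number of visits to $\mathcal N$ is at most $\Gamma'r$. So for some $i$, with probability at least $1/3$, it makes at most $16\Gamma'/\varepsilon$ visits and at least $br-\varepsilon r/8$ jumps. Under $\rho$, each such path keeps at least the fraction $\kappa^{16\Gamma'/\varepsilon}$ of its probability. By monotonicity,

$$\mathbb P[d_s\le\varepsilon r/4\mid Z_s=j]\ge c_2>0 .$$

Let $Z'$ be an independent copy of $Z$, and let $S$ be an independent uniform time in $\{1,\ldots,R\}$. The two displays give

$$\mathbb P[\varepsilon r/8\le Z'_S-Z_S\le2r]\ge\varepsilon c_1^2c_2/10$$

for every admissible $r$. As $R$ grows, arbitrarily many of the intervals $[\varepsilon r/8,2r]$ are disjoint. This is a contradiction. □

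**Proposition A.1** *Let $0<\kappa\le b\le1/2$ and $C\ge0$. Let $T$ be large in terms of these constants, and put $W=11\log(T)/b$. For any real numbers $a_0\le a_1\le\cdots$, let*

$$\rho(s,j)=\begin{cases}\kappa,&a_j-C\le s\le a_{j+1}+C,\\ b,&a_j-W\le s<a_j-C,\\ 3b/2,&\text{otherwise.}\end{cases}$$

*Then $\mathbb EZ_T\ge(1+\delta_0)bT$, where $\delta_0=10^{-6}$.*

Proof: Suppose not, and put $\beta=10^{-4}$.

*Step 1: many blocks are steady.* At most $(2C+2)T$ pairs with $0\le s,j<T$ fall under the first line. Fix a large $R$ as in Lemma A.5, with $\Gamma=(2C+2)/\delta_0$ and $\varepsilon=\delta_0b/2$. Cut time into $\lfloor T/R\rfloor$ blocks of length $R$, and put $V_i=(Z_{(i+1)R}-Z_{iR})/(bR)$. The lemma applies to all but at most $\delta_0T/R$ blocks. Therefore

$$\sum_i\mathbb E(1-V_i)^+\le2\delta_0T/R,\qquad\text{and hence}\qquad\sum_i\mathbb E(V_i-1)^+\le4\delta_0T/R .$$

Call a block *free* if $\rho(s,Z_s)=3b/2$ throughout it. For large $R$, we have $\mathbb P[i\text{ is free},\,V_i\le5/4]\le\delta_0$. So the variables $\xi_i=(V_i-1)^++1_{[i\text{ is free}]}$ satisfy $\sum_i\mathbb E\xi_i\le21\delta_0T/R$.

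Call block $i$ *steady* if $\xi_i+\cdots+\xi_{i+k-1}\le\beta k$ for all possible $k\ge1$. A greedy covering shows that at most $\sum_i\xi_i/\beta$ blocks are not steady. Thus $[0,T/3]$ contains on average at least $T/(10R)$ steady blocks. None of them is free.

*Step 2: a steady block constrains the sequence $(a_l)$.* Let $i$ be a steady block in $[0,T/3]$, and put $s=iR$ and $j=Z_s$. Given $0\le u\le T/2$, let $k=\lceil(u+C)/R\rceil$ and $k'=\lfloor k/(1-\beta)\rfloor+1$.

Since $k'-k>\beta k'$, one of the blocks $i+k,\ldots,i+k'-1$ is not free. It contains a time $s'$ with $a_{Z_{s'}+1}\ge s'-C\ge s+u$. Steadiness also gives $Z_{s'}\le j+(1+\beta)bRk'$. Hence, for a constant $C_1$ independent of $T$,

$$a_l\ge s+u\quad\text{whenever }0\le u\le T/2\text{ and }l\ge j+(1+3\beta)bu+C_1. \tag{A.11}$$

This is a deterministic property of the pair $(s,j)$.

*Step 3: escape.* Start the chain at any pair $(s,j)$ satisfying (A.11). For $u\le T/3$, put $G_u=Z_{s+u}-j-(1+3\beta)bu$, and let $C_2=C_1+C+1$. By (A.11), the jump probability is at least $b$ when $G_u\ge C_2$, and it equals $3b/2$ when $G_u\ge C_2+2bW$.

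Consider an auxiliary walk with steps $\mathrm{Bernoulli}((1+4\beta)b)-(1+3\beta)b$. Choose $C_3$ so that it stays above $-C_3$ forever with probability at least $3/4$. The escape has three stages.

First, a bounded number of consecutive jumps brings $G$ above $C_2+C_3$. This has probability bounded away from zero.

Second, over $u'=\lceil3W/\beta\rceil$ steps, the auxiliary walk stays above $-C_3$ and gains at least $2bW$ with probability at least $1/2$. Its relative entropy with respect to Bernoulli($b$) jumps is at most $32\beta^2bu'\le0.11\log T$. By the entropy inequality, the same event has probability at least $T^{-0.22}/4$ under Bernoulli($b$) jumps. The chain dominates such jumps while $G\ge C_2$.

Third, $G$ then stays at or above $C_2+2bW$ with probability at least $3/4$.

So with probability at least $T^{-1/3}$, the jump probability equals $3b/2$ throughout $[s+u_1,T/3]$, where $u_1=O(\log T)$ is a deterministic integer.

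*Step 4: counting.* Let $\nu$ count the blocks in $[0,T/3]$ that start at a pair satisfying (A.11) and are not free. By Step 3, from the start of any block, at most $u_1$ further blocks are counted with conditional probability at least $T^{-1/3}$. The strong Markov property gives $\mathbb E\nu\le(u_1+1)T^{1/3}$. But Steps 1 and 2 give $\mathbb E\nu\ge T/(10R)$, a contradiction for large $T$. □

### A.4 Proofs of the theorems

**Proof of Theorem 3.1.** We use the constants of Section A.2 and may assume $\theta^*\le2p$.

*Step 1: most pasts are regular.* Since $\mathbb E^*\|X_0^*\|\le3pL$, the bound (A.4) is $O(1/L)$. Lemma A.3 applies because of Lemma A.4(a). A periodic past not covered by Lemma A.3 has a suffix with frequency of ones above $1/(2D)$. By the maximal ergodic theorem, this has probability at most $2D\theta^*\le4\eta$. Thus

$$\hat P_n[\text{the past is irregular}]\le4\eta+O(1/L)+o(1)\quad(n\to\infty). \tag{A.12}$$

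*Step 2: most regular pasts are tight.* For a past $x$, let $w_0$ be its shortest suffix with load at most $\alpha$. Call $x$ *tight* if every prefix of $w_0$ of weight at most $2TL$ has length at most $DL$.

Mark a time $t\in\{m,2m,\ldots,km\}$ if its past is not tight and the next $m$ letters contain at least $\kappa T/2$ ones. Each marked time has a witness: a stretch in $(t-H,t]$ that starts where $w_0$ starts, is longer than $DL$, and weighs at most $2TL$.

The weight of $w_0$ varies by at most $L$ over all pasts. Hence, over $\lceil6/\kappa\rceil$ marked times, the start of $w_0$ advances by weight at least $3TL-L>2TL$. So each position lies in at most $\lceil6/\kappa\rceil$ witnesses, and there are at most $\lceil6/\kappa\rceil(km+H)/(DL)$ marked times. Letting $k\to\infty$, a given time is marked with probability at most $\lceil6/\kappa\rceil T/L$.

From a regular past, the number of ones in the next $m$ letters dominates a Binomial$(T,\kappa)$ variable, by Lemma A.4(a). So the probability of a regular past that is not tight is $O(L^{-1/2})$, with a constant depending only on $\kappa$. Together with (A.12), for small $p$ and large $n$,

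$$\hat P_n[\text{the past is regular and tight}]\ge1-5\eta. \tag{A.13}$$

*Step 3: comparison.* Fix a regular, tight past $x$. Put $L'=\log(q/p)$ and $\sigma=-D\log q$, so that $\sigma\to\eta$ as $p\to0$. Let $h$ be an extension of length $sD$ with $j$ ones.

Suppose that a suffix of $xh$ has load in $(\alpha,L^5)$. It has the form $wh$, where $w_0=zw$ and $\|z\|\le2TL$. By tightness, $|z|\le DL$. If $z$ contains $k$ ones, then

$$\log\ell(wh)=\log\ell(w_0)+(k-j)L'+\sigma(|z|/D-s).$$

The last term is at most $2\eta L$ in absolute value, and the left side lies in $(\log\alpha,5\log L)$. So $k-j$ can take at most one value $k_0$, which depends only on $x$. [If there is no such value, put $k_0=0$.]

Let $t_k$ be the position of the $k$th one in $w_0$. Set $t_k=0$ for $k\le0$, and $t_k=|w_0|$ if $w_0$ has fewer than $k$ ones. Define the nondecreasing sequence

$$a_j=t_{j+k_0}/D+\{\log\ell(w_0)+k_0L'\}/\sigma .$$

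Since $t_k\le|z|\le t_{k+1}$, we obtain $s+\sigma^{-1}\log\ell(wh)\in[a_j,a_{j+1}]$. Put $C=2\log(A/\alpha)/\eta$ and $W=11\log(T)/b$. Then a load in $(\alpha,A)$ forces $a_j-C\le s\le a_{j+1}+C$, and a load in $(\alpha,L^5)$ forces $a_j-W\le s\le a_{j+1}+C$.

By Lemma A.4, the probability of a one within $D$ steps after $xh$ is therefore at least the $\rho(s,j)$ of Proposition A.1. We can thus couple the two chains so that the first $sD$ bootstrap letters contain at least $Z_s$ ones for all $s\le T$. The bound on the probability is needed only when the two counts agree, and then the bootstrap letters do form an extension.

The constants $\kappa$, $b$ and $C$ do not depend on $p$, so Proposition A.1 applies for small $p$. With (A.13) and stationarity,

$$\theta^*TD\ge(1-5\eta)(1+\delta_0)bT .$$

Hence $\theta^*\ge(1-20\eta)(1+\delta_0)p$, and we may take $\delta=\delta_0/2$. □

**Proof of Corollary 3.1.** Let $3c$ be the Kolmogorov distance between $\mathcal N(0,1)$ and $\mathcal N(0,(1+\delta)^2)$. Suppose that $\theta^*\ge(1+\delta)p$ and $d_{n,1}<c$. The bootstrap law of $\sqrt n(\overline X_n^*-\theta^*)$ is then within $c+o(1)$ of $\mathcal N(0,pq)$.

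Squaring is monotone on $[0,1]$, so the bootstrap law for the square is within $c+o(1)$ of $\mathcal N(0,4(\theta^*)^2pq)$. The true law converges to $\mathcal N(0,4p^2\cdot pq)$. These two normal laws are at distance at least $3c$. Thus $d_{n,2}\ge2c-o(1)$. □

**Proof of Theorem 3.2.** By symmetry, let $p\le1/2$. Fix $\eta\le1/21$ and $m=1$. Use the four tests with $U=\{0\}$ or $\{1\}$ and $\lambda=\pm\eta$, each with $\omega=\log4$. Take $\varepsilon=\eta/(2000gL)$ and $B$ as in (A.1).

By (A.2), there is a constant $A\ge1$ such that $|N(wa)/(nP(wa))-1|\le3\eta$ for both letters $a$ and every suffix $w$ of a regular past with $nP(w)\ge A$. Let $v$ be the longest such suffix. Then $N(v\cdot)\le A'=2A/p$, so every word that has $v$ as a proper suffix satisfies $\Delta\le A'\log A'$.

For $K\ge K_0=1+A'\log A'$, the context is therefore a suffix of $v$. Hence $|\hat P(1|\hat c(x))-p|\le7\eta p$ at every regular past $x$.

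Lemma A.3 now applies to both letters, with $D=1$ and $\kappa=p/2$. So periodic pasts have probability $o(1)$. By (A.4), irregular pasts have probability at most $\eta$ for large $n$. Thus the mean of $|\hat P(1|\hat c(x))-p|$ under $\hat P_n$ is at most $8\eta$. Coupling $k$ successive letters with coin tosses bounds the sum in the theorem by $16k\eta$, and $\eta$ is arbitrary. □

**Proof of Theorem 3.3.** Let the sample contain $k$ ones. Let $G_0$ be the position of the first one, $G_1,\ldots,G_{k-1}$ the later gaps, and $F$ the number of final zeros. Put $k_t=\#\{0\le i<k:G_i>t\}$. With probability tending to one:

- $k\sim np$, and the $G_i$ differ pairwise by at least $10$ [because $(np)^2p\to0$];
- $F\le\max_iG_i\le2\log(n)/p$;
- $|k_t-npq^t|\le o(1)npq^t+\log^2n$ for all $t$ [by Chernoff bounds for the first $(1\pm o(1))np$ geometric gaps].

Put $M_t=N(10^t\cdot)$, so that $|M_t-k_t|\le1$. We have

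$$\hat P(1|0^t)=\frac{k_t}{\sum_{s\ge t}k_s+(F-t)^+}.$$

This is at least $p/(4\log n)$ whenever it is defined. Uniformly in $t\le t_0=\log(np)/(2p)$, we have $\hat P(1|0^t)\sim p$ and $M_t\sim npq^t$.

*Step 1: the tree.* A word with two ones occurs at most once, so it is not significant.

Let $z=0^r10^t$ with $r\ge1$ and $N(z\cdot)\ge2$. Distinctness of the gaps gives $N(z^-1)\le1$ and $N(z^-\cdot)\le N(z\cdot)+1$. If $z$ is barren, then $\Delta_z<1$ by (A.5). Otherwise $\Delta_z\le\log(3/2)$. So $z$ is not significant.

A barren word $10^t$ is not significant either. For $k_t\le1$ this follows directly from (A.5). For $k_t\ge2$, the spacing of the gaps gives $N(0^t0)\ge5k_t(k_t-1)$, and (A.5) gives $\Delta_{10^t}<(k_t+1)/(5(k_t-1))<1$.

If $t\le t_0$ and $t+1\in\{G_1,\ldots,G_{k-1}\}$, then (A.7) gives $\Delta_{10^t}\ge(2\gamma-1)\log n-O(1)>K$. Such a word is significant.

*Step 2: the bootstrap gaps.* By Step 1, the context depends only on the number $t$ of zeros since the last one. The fitted chain is thus a renewal process. For $t\le t_0$, its hazard is $1/M_t$ if $t+1\in\{G_1,\ldots,G_{k-1}\}$, and $(1+o(1))p$ otherwise.

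Let $G^*$ be a bootstrap gap, and let $pt$ be bounded. In $\mathbb P^*[G^*>t]$, the factors $1-1/M_s$ telescope to $(1+o(1))M_t/M_0\sim e^{-pt}$. There are only $o(1/p)$ of them, so the remaining factors contribute another $(1+o(1))e^{-pt}$. Hence $pG^*$ converges in law to the exponential distribution with rate $2$.

The hazard is at least $p/2$ up to $t_0$, and at least $p/(4\log n)$ always. So the event $G^*>t_0$ contributes $O((np)^{-1/4}\log^2n)$ to $\mathbb E^*(pG^*)^2$, and the first two moments converge. The mean $\mu$ and the variance $\tau^2$ of $G^*$ satisfy $\mu\sim1/(2p)$ and $\tau^2\sim1/(4p^2)$. In particular, $\theta^*=1/\mu\sim2p$.

*Step 3: the variance.* Let $W_t$ be the waiting time from $t$ to the first one after $t$. Then

$$\mu\sum_{t=1}^nX_t^*-n=-\sum_{t=1}^nX_t^*(W_t-\mu)+W_n-W_0 .$$

By the renewal property, the summands on the right are orthogonal. Their sum has variance $n\tau^2/\mu$, which is of order $n/p$. The boundary terms have second moments $O(\log^2(n)/p^2)=o(n/p)$. Therefore $n\mathrm{Var}^*(\overline X_n^*)\sim\tau^2/\mu^3\sim2p$, whereas $n\mathrm{Var}(\overline X_n)=pq$. All estimates are uniform in $K$. □

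## References

[1] Bühlmann, P. (2002). Sieve bootstrap with variable length Markov chains for stationary categorical time series. J. Amer. Statist. Assoc. **97**, 443–456. [Numbering refers to the version of May 2001.]

[2] Bühlmann, P. and Wyner, A.J. (1999). Variable length Markov chains. Ann. Statist. **27**, 480–513.

[3] Collet, P., Duarte, D. and Galves, A. (2005). Bootstrap central limit theorem for chains of infinite order via Markov approximations. arXiv:math/0505232.

[4] Csiszár, I. and Shields, P.C. (2000). The consistency of the BIC Markov order estimator. Ann. Statist. **28**, 1601–1619.

[5] Ferrari, F. and Wyner, A.J. (2003). Estimation of general stationary processes by variable length Markov chains. Scand. J. Statist. **30**, 459–480.

[6] Fine, N.J. and Wilf, H.S. (1965). Uniqueness theorems for periodic functions. Proc. Amer. Math. Soc. **16**, 109–114.

[7] Garivier, A. and Leonardi, F. (2011). Context tree selection: a unifying view. Stoch. Proc. Appl. **121**, 2488–2506.

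[8] Kreiss, J.-P., Paparoditis, E. and Politis, D.N. (2011). On the range of validity of the autoregressive sieve bootstrap. Ann. Statist. **39**, 2103–2130.

[9] Rissanen, J. (1983). A universal data compression system. IEEE Trans. Inform. Theory **29**, 656–664.

[10] van Handel, R. (2011). On the minimal penalty for Markov order estimation. Probab. Theory Related Fields **150**, 709–738.
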